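\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem*{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}_{none}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Quasi-Score Estimation in an Early-Phase Pandemic Model:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case counts from an emerging outbreak are dependent and non-stationary, which complicates inference on disease transmission. Shi, Morris, Rubin and Huang proposed a quasi-score estimator for such data, and their main limit theorem states that it is asymptotically normal when the epidemic does not die out. In this work, we give a short, self-contained proof under each of their two sets of conditions. For their autoregressive model, one complex-analytic bound and two scalar expectations replace the derivative recursions and the entire analysis of the Hessian. We also show that the conditions printed for that model cannot all hold. Our argument needs much less, and it applies to growing Poisson epidemics. Additionally, we derive their bound on successive online estimates from an elementary property of weighted means, after a necessary repair of its hypothesis when there are several lags.
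\end{abstract}

\section{Introduction}

In the first weeks of an outbreak, daily case counts and a few local covariates may be all that a health authority has. Time-since-infection (TSI) models suit this situation, because they express the expected count on a given day as a reproduction number times a weighted sum of recent counts \citep{cori}. They can also be combined with a regression for the reproduction number \citep{quick}. \citet{shi}, hereafter SMRH, developed such a model under moment assumptions alone and estimated it by the quasi-score method. Their main limit theorem is the asymptotic normality of this estimator on the non-extinction set.

SMRH state the theorem under two sets of conditions. The first version (their Theorem 3.1) assumes smoothness of the normalized Hessian and is quoted from \citet{kaufmann}, on whom \citet{shizhou} also rely for a related model. The second version (their Theorem B.1) concerns an autoregressive model and does not assume this smoothness. Its proof, the only one we know, is long. It obtains a limit law for the score from two theorems of \citet{hall} and a convergence theorem of Pratt, and then proves consistency. It next bounds the latent process, its first and second derivatives, and the increments of all of these by separate inductions. Finally, it shows that six matrix remainders in the Hessian are negligible.

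In our study, we work with the quasi-likelihood itself and never compute its Hessian. The latent process is a polynomial in the parameter, and its geometric decay holds for complex parameters as well as real ones. Cauchy's estimates therefore bound its linearization error at once, and two scalar expectations show that the quasi-likelihood is locally quadratic. No uniform integrability and no preliminary consistency argument are needed. We use no result of SMRH or Kaufmann, and we include a proof of the martingale central limit theorem that we need.

Several ingredients are classical. The quasi-likelihood is due to \citet{wedderburn}. Deducing normality from a local quadratic approximation is Le Cam's method \citep[see][]{geyer}, and locating a root by comparison with a surrounding sphere is as in \citet{fahrmeir}. \citet{davis} compare a count likelihood with that of a linearized predictor. Our treatment of the score is the usual characteristic function argument \citep{brown,hall}, and relative perturbation bounds for matrix square roots were studied by \citet{mathias}. The simplification lies in the verification of the quadratic approximation, Step 1 in Section A of the Supplementary Materials.

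\section{Method}

This section recalls the model and the two estimators of SMRH. As in their theoretical results, there is a single location.

\subsection{The transmission model}

Let $I_t$ be the number of new infections on day $t$, adapted to a filtration $\{\F_t\}$. Let $\Lambda_t=\sum_{s=1}^t\omega_sI_{t-s}$, where the known weights $\omega_s\ge0$ vanish for large $s$. The reproduction number $R_t(\gamma)>0$ is $\F_{t-1}$-measurable and twice continuously differentiable in $\gamma=(\beta^T,\theta^T)^T$. The parameter set $\Theta\subset\mathbb{R}^d$ is convex, and the true value $\gamma_0$ is an interior point. With $\mu_t(\gamma)=R_t(\gamma)\Lambda_t$ and $\mu_t=\mu_t(\gamma_0)$, the model requires
\begin{equation}
\e(I_t\mid\F_{t-1})=\mu_t,\qquad \var(I_t\mid\F_{t-1})=\nu(\mu_t),\qquad t\ge q,
\end{equation}
where $\nu$ is positive and continuously differentiable on $(0,\infty)$.

The autoregressive special case has $\nu(s)=s$ and
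\begin{equation}\label{ar}
\log R_t(\gamma)=Z_t^T\beta+y_t(\gamma),\qquad y_t=\sum_{m=1}^q\theta_my_{t-m}\quad(t\ge q).
\end{equation}
Here the covariates $Z_t$ are nonrandom and bounded, $R_0,\dots,R_{q-1}$ are known, and $\|\theta(\gamma_0)\|_1<1$. This is the form treated in the proof of SMRH. Their main text displays the \emph{intercept variant} $y_t=\theta_q+\sum_{m<q}\theta_my_{t-m}$, which we cover as well.

\subsection{Estimation}

The quasi-likelihood and the quasi-score are
\begin{equation}
Q_N(\gamma)=\sum_{t=q}^N\int_{\mu_t}^{\mu_t(\gamma)}\frac{I_t-s}{\nu(s)}\,ds,\qquad
U_N(\gamma)=\nabla Q_N(\gamma)=\sum_{t=q}^N\nabla\mu_t(\gamma)\,\frac{I_t-\mu_t(\gamma)}{\nu(\mu_t(\gamma))},
\end{equation}
where days with $\Lambda_t=0$ contribute zero. The quasi-score estimator $\hat\gamma$ is a root of $U_N$. The terms $\xi_t$ of $U_N(\gamma_0)$ have conditional mean zero, and we write $V_N=\sum_{t=q}^N\cov(\xi_t\mid\F_{t-1})$.

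For data with measurement error, SMRH use an online estimator. After an initial period $\tau_0$, it is defined on day $k$ by
\begin{equation}\label{online}
\hat\theta^{(k)}=\arg\max_{\|\theta\|_1<1}\sum_{t=\tau_0+1}^k\Big[\frac{I_t}{c_0}\{\theta_q+\varphi_t(\vartheta)\}-\Lambda_te^{\theta_q+\varphi_t(\vartheta)}\Big],
\end{equation}
where $c_0>0$, $\vartheta=(\theta_1,\dots,\theta_{q-1})^T$, and each $\varphi_t$ is affine. In the backward-looking version, to which their iteration bound refers, $\varphi_t$ does not change with $k$.

\section{Properties of the Estimators}

We state the results here. The regularity conditions and the proofs are in the Supplementary Materials.

\subsection{Asymptotic properties}

Let $\En=\{I_t>0\text{ infinitely often}\}$ be the non-extinction set, assumed to have positive probability. Conditions 1 and 2 are those of SMRH, and each involves nonrandom normalizing matrices $A_N$. Matrix square roots may be taken to be either the symmetric roots or the upper triangular Cholesky factors.

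\begin{thm}[Asymptotic normality]\label{main}
Assume Condition 1, or assume model \eqref{ar} or its intercept variant with Condition 2. Then, conditionally on $\En$, there are consistent estimators $\hat\gamma$ that solve $U_N(\hat\gamma)=0$ with probability tending to one and satisfy
\begin{equation}\label{normal}
V_N^{1/2}(\hat\gamma-\gamma_0)\overset{d}{\longrightarrow}\mathcal N(0,\Id).
\end{equation}
Under Condition 1, which is local, \eqref{normal} holds for every sequence of roots with $A_N^T(\hat\gamma-\gamma_0)$ bounded in probability. Under Condition 2, it holds for every sequence of roots in $\Theta$.
\end{thm}

For the autoregressive model, the same proof gives more.

\begin{thm}[Weaker conditions]\label{weak}
In model \eqref{ar}, assume Condition 1(i) and, for some $\phi$ with $\|\theta(\gamma_0)\|_1<\phi<1$,
\begin{equation}\label{b}
b_N\triangleq\|A_N^{-1}\|^2\sum_{t=q}^N\phi^{\lfloor t/q\rfloor}(\e\mu_t)^{1/2}\longrightarrow0.
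\end{equation}
Suppose that Condition 1(ii) holds or that $I_t$ is Poisson given $\F_{t-1}$. Then the first assertion of Theorem \ref{main} holds.
\end{thm}

The next result explains why this extension matters.

\begin{prop}\label{empty}
In model \eqref{ar} with $q\ge1$, and in the intercept variant with $q\ge2$, parts (i) and (iv) of Condition 2 are incompatible.
\end{prop}

Thus Theorem B.1 of SMRH is vacuous whenever an autoregressive coefficient is estimated. Our proof for model \eqref{ar} does not use this fact, and Section \ref{example} gives an epidemic to which Theorem \ref{weak} applies. Proposition \ref{empty} enters Theorem \ref{main} only for the intercept variant with $q\ge2$. Theorem \ref{weak} covers that variant too once $\theta_q$ is replaced by the parameter
\begin{equation}\label{kappa}
\kappa=\theta_q\Big/\Big(1-\sum_{m<q}\theta_m\Big),
\end{equation}
because $y_t-\kappa$ obeys the recursion without intercept and $\kappa$ becomes the coefficient of a constant covariate.

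\subsection{Property of the online procedure}

The following result corresponds to Theorems 3.2 and 3.3 of SMRH.

\begin{thm}[Concavity and iteration difference]\label{iter}
The objective in \eqref{online} is concave. Under Condition 3, the backward-looking estimator satisfies, for $1\le m\le q-1$,
\[
\big|\hat\theta_m^{(k)}-\hat\theta_m^{(k-1)}\big|=O\Big(\frac1k+\frac{I_k}{\sum_{t=\tau_0+1}^{k}I_t}\Big).
\]
\end{thm}

With one lag ($q=2$), Condition 3 consists of the assumptions used by SMRH. With several lags, it imposes their variability bound in every direction, whereas they impose it only along the coordinate axes. Section B shows that the coordinatewise bound is insufficient.

\section{Application to a Poisson Epidemic}\label{example}

We verify the hypotheses of Theorem \ref{weak} for conditionally Poisson counts with $q=1$, $Z_t\equiv1$, $I_0=1$ and $\Lambda_t=I_{t-1}$. Let the true values satisfy $0<\theta<1$, $e^\beta\theta^2>1$ and $y_0=\log R_0-\beta\ne0$. Then
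\[
\pi_t\triangleq\e\mu_t=R_1\cdots R_t\asymp e^{\beta t},\qquad g_t\triangleq\nabla\log R_t=(1-\theta^t,\;y_0t\theta^{t-1})^T.
\]
The martingale $I_t/\pi_t$ converges almost surely and in $L^2$ to a limit $H$ of mean one, and
$\var(H\mid\F_t)=(I_t/\pi_t)\sum_{s>t}\pi_s^{-1}\le CI_t/\pi_t^2$.
The Cauchy--Schwarz inequality gives $\P(H>0\mid\F_t)\ge1/(1+C)$ when $I_t\ge1$. By L\'evy's zero--one law, $H>0$ almost surely on $\En$.

Let $A_N$ be the symmetric root of $\sum_{t\le N}\pi_tg_tg_t^T$. The $g_t$ are bounded and $|\det(g_{N-1},g_N)|\asymp N\theta^N$, so the last two terms alone give $\lambda_{\min}(A_N^2)\ge c(e^\beta\theta^2)^N$ for large $N$. Hence
$b_N=O(\{\phi/(e^{\beta/2}\theta^2)\}^N)\to0$
for any $\phi$ in the nonempty interval $(\theta,\min\{1,e^{\beta/2}\theta^2\})$. Finally,
\[
A_N^{-1}V_NA_N^{-1}=\sum_{t\le N}\frac{\mu_t}{\pi_t}\,\big(\pi_tA_N^{-1}g_tg_t^TA_N^{-1}\big)\longrightarrow H\cdot\Id .
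\]
Indeed, $\mu_t/\pi_t\to H$, while the matrices in parentheses are nonnegative definite, sum to $\Id$, and tend to zero for each fixed $t$. Condition 1(i) follows, and so does \eqref{normal}.

\section{Discussion}

In this paper, we reduced the asymptotic normality of the quasi-score estimator in the autoregressive TSI model to the geometric decay of the latent process on a complex neighborhood of the true parameter. The same decay limits what the data can reveal. Without measurement error, the autoregressive coefficients affect only a transient, so the information about them diverges only if the counts grow quickly. This is the source of Proposition \ref{empty}.

Our limit theorems, like those of SMRH, concern the model without measurement error. Theorem \ref{iter} controls successive online estimates, but the consistency of those estimates, which SMRH leave open, is not addressed here.

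\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Asymptotic normality of the quasi-score estimator}

Limits in probability and in distribution refer to $\P_*=\P(\cdot\mid\En)$ unless stated otherwise, while $\e$ is expectation under $\P$. Convergence in $\P$-probability implies convergence in $\P_*$-probability. Unmarked sums run over $q\le t\le N$, and $C$ denotes constants that do not depend on $t$ or $N$. Put
\[
\alpha_N=\|A_N^{-1}\|,\quad X_t=A_N^{-1}\xi_t,\quad S_N=\sum X_t,\quad W_N=A_N^{-1}V_NA_N^{-T},\quad \gamma_h=\gamma_0+A_N^{-T}h .
\]

\begin{condition}
For some nonrandom nonsingular matrices $A_N$:
\begin{enumerate}[(i)]
\item $W_N$ converges in probability to a random matrix $W$ that is $\P_*$-a.s.\ positive definite.
\item $L_N(\epsilon)\triangleq\sum\e\big[|X_t|^2\ind(|X_t|>\epsilon)\mid\F_{t-1}\big]=o_P(1)$ for every $\epsilon>0$.
\item $\sup_{|h|\le K}\|A_N^{-1}\nabla^2Q_N(\gamma_h)A_N^{-T}+W_N\|=o_P(1)$ for every $K$.
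\end{enumerate}
\end{condition}

In (ii), SMRH print $A_N^TA_N$ where the normalization in (i) calls for $A_NA_N^T$. The two agree for the symmetric $A_N$ that they use.

\begin{condition}
With $A_N$ the symmetric root of $\e V_N$:
\begin{enumerate}[(i)]
\item Parts (i) and (ii) of Condition 1 hold.
\item The entries of $W_N$ are uniformly integrable.
\item On $\En$, $-A_N^{-1}\nabla^2Q_N(\gamma)A_N^{-1}\ge\lambda_0\Id$ for some $\lambda_0>0$, all $\gamma\in\Theta$ and all large $N$.
\item $\alpha_N\sum\rho_t\,\e\mu_t=O(1)$, where $\rho_t=\phi^{\lfloor t/q\rfloor}$ for some $\phi$ with $\|\theta(\gamma_0)\|_1<\phi<1$.
\end{enumerate}
\end{condition}

We never use Condition 2(ii), and we use 2(iii) only for uniqueness of the root.

\begin{proof}[Proof of Theorem \ref{main}]
Since $\e(|X_t|^2\mid\F_{t-1})\le\epsilon^2+L_N(\epsilon)$ for every $\epsilon$,
\begin{equation}\label{small}
\max_{t\le N}\e(|X_t|^2\mid\F_{t-1})=o_P(1).
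\end{equation}
By Condition 1(i), some $V_m$ is positive definite with positive $\P_*$-probability. By \eqref{small},
$\alpha_N^2\lambda_{\min}(V_m)\le\tr(A_N^{-1}V_mA_N^{-T})=o_P(1)$,
so $\alpha_N\to0$. Under Condition 2, the Cauchy--Schwarz inequality then gives \eqref{b}, because
$b_N^2\le\alpha_N^4(\sum\rho_t)(\sum\rho_t\e\mu_t)=O(\alpha_N^3)$.

\medskip\noindent\emph{Step 1. The quasi-likelihood is locally quadratic.} We claim that, for every $K$,
\begin{equation}\label{quad}
Q_N(\gamma_h)=h^TS_N-\tfrac12h^TW_Nh+o_P(1)\qquad\text{uniformly in }|h|\le K.
\end{equation}
Under Condition 1(iii), this is Taylor's formula.

Now consider model \eqref{ar} under \eqref{b}. Each $y_t$ is a polynomial in $\gamma$. Fix a closed ball in $\mathbb C^d$ centered at $\gamma_0$ on which $\|\theta\|_1\le\phi$. On this ball $|y_t|\le\phi\max_{1\le m\le q}|y_{t-m}|$, so $|y_t|\le C\rho_t$. By Cauchy's estimates, the first and second derivatives of $y_t$ are at most $C\rho_t$ on the ball of half the radius. Hence $g_t=\nabla\log R_t(\gamma_0)$ is bounded and, for $|h|\le K$ and large $N$,
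\[
\Delta_t\triangleq\log\frac{R_t(\gamma_h)}{R_t(\gamma_0)}=h^TA_N^{-1}g_t+r_t,\qquad |r_t|\le C\alpha_N^2\rho_t,\qquad|\Delta_t|\le C\alpha_N .
\]
As $\nu(s)=s$, we have $\xi_t=g_t(I_t-\mu_t)$, $V_N=\sum\mu_tg_tg_t^T$, and
\begin{align*}
Q_N(\gamma_h)&=\sum(I_t-\mu_t)\Delta_t-\sum\mu_t(e^{\Delta_t}-1-\Delta_t)\\
&=h^TS_N+\sum(I_t-\mu_t)r_t-\{\tfrac12+O(\alpha_N)\}\sum\mu_t(h^TA_N^{-1}g_t+r_t)^2 .
\end{align*}
The bound on $r_t$ and the inequality $\e|I_t-\mu_t|\le(\e\mu_t)^{1/2}$ give
\[
\e\sup_{|h|\le K}\sum|I_t-\mu_t|\,|r_t|\le Cb_N\to0,\qquad \e\sup_{|h|\le K}\sum\mu_tr_t^2\le Cb_N^2\to0.
\]
Since $\sum\mu_t(h^TA_N^{-1}g_t)^2=h^TW_Nh=O_P(1)$, the cross term is $o_P(1)$ by the Cauchy--Schwarz inequality. This proves \eqref{quad}.

In the intercept variant with $q=1$, the same computation applies with $r_t=0$. With $q\ge2$ there is nothing to prove, by Proposition \ref{empty}.

\medskip\noindent\emph{Step 2. The score is asymptotically mixed normal.} We show that
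\begin{equation}\label{clt}
(W_N,S_N)\overset{d}{\longrightarrow}(W,S),\qquad\text{where }S\mid W\sim\mathcal N(0,W).
\end{equation}
This is the standard martingale central limit theorem, restricted to $\En$. Fix $u\in\mathbb R^d$ and put
\[
x_t=u^TX_t,\qquad v_t=\e(x_t^2\mid\F_{t-1}),\qquad \delta_t=\big|\e(e^{ix_t}\mid\F_{t-1})-e^{-v_t/2}\big| .
\]
Both terms in $\delta_t$ are within $v_t/2$ of $1$, so $\delta_t\le v_t$. The inequalities $|e^{ix}-1-ix+x^2/2|\le\min(|x|^3,x^2)$ and $|e^{-v/2}-1+v/2|\le v^2$ give
$\sum\delta_t\le(\epsilon|u|+\max_tv_t)\,u^TW_Nu+|u|^2L_N(\epsilon)$.
By \eqref{small},
\begin{equation}\label{delta}
\sum\delta_t=o_P(1).
\end{equation}
Off $\En$, $V_N$ is eventually constant and $\sum\delta_t\le u^TW_Nu\to0$. Thus \eqref{delta} holds under $\P$ too.

Fix $K$, let $J_t=\ind(v_q+\dots+v_t\le K)$, which is $\F_{t-1}$-measurable, and let $M_t=\exp\sum_{s=q}^tJ_s(ix_s+v_s/2)$. Then
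\[
|M_t|\le e^{K/2},\qquad|\e(M_t-M_{t-1}\mid\F_{t-1})|\le e^{K/2}J_t\delta_t,\qquad\sum J_t\delta_t\le K .
\]
For fixed $m$ and bounded $\F_m$-measurable $Y$, bounded convergence gives $\e[Y(M_N-M_m)]\to0$. Also $M_m\to1$, because $\alpha_N\to0$. So $\e[YM_N]\to\e Y$, and by $L^1$ approximation this holds for every bounded $\F_\infty$-measurable $Y$.

Take $Y=\ind_Bf(W)e^{-u^TWu/2}$, where $B=\En\cap\{u^TWu<K\}$ and $f$ is bounded and continuous. On $B$, all the $J_t$ equal $1$ outside an event of vanishing probability, and $\sum v_t\to u^TWu$. Therefore
\[
\e[\ind_Bf(W)e^{iu^TS_N}]\longrightarrow\e[\ind_Bf(W)e^{-u^TWu/2}].
\]
Letting $K\to\infty$ and using $W_N-W=o_P(1)$ proves \eqref{clt}.

\medskip\noindent\emph{Step 3. Locating the root.} The quadratic in \eqref{quad} has its maximum at $h_N=W_N^{-1}S_N=O_P(1)$. On the sphere $|h-h_N|=\epsilon$, it is smaller by at least $\epsilon^2\lambda_{\min}(W_N)/2$. So, for each $\epsilon>0$, with probability tending to one, $h\mapsto Q_N(\gamma_h)$ has a local maximum inside that sphere. Let $\hat h$ be the critical point nearest to $h_N$ in $|h-h_N|\le1$, with ties broken lexicographically and $\hat h=0$ if there is none. Then $\hat\gamma=\gamma_{\hat h}$ is a root with probability tending to one, and
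\begin{equation}\label{lin}
A_N^T(\hat\gamma-\gamma_0)=\hat h=W_N^{-1}S_N+o_P(1).
\end{equation}
It is consistent because $\alpha_N\to0$. Under Condition 1, $Q_N(\gamma_h)$ is strictly concave on any fixed ball $|h|\le K$ with probability tending to one. Under Condition 2, $Q_N$ is strictly concave on $\Theta$. Hence the other roots named in the theorem equal $\hat\gamma$ with probability tending to one.

\medskip\noindent\emph{Step 4. The random normalization.} For positive definite $w$, put $G_N(w)=(A_NwA_N^T)^{1/2}A_N^{-T}$. Then
\[
G_N(w)^TG_N(w)=w,\qquad V_N^{1/2}(\hat\gamma-\gamma_0)=G_N(W_N)\hat h .
\]
Suppose $(1-\epsilon)^2w\le w'\le(1+\epsilon)^2w$ with $0<\epsilon<1$. By the first identity, the matrix
\[
D=G_N(w')G_N(w)^{-1}=(A_Nw'A_N^T)^{1/2}(A_NwA_N^T)^{-1/2}
\]
has singular values in $[1-\epsilon,1+\epsilon]$. It is a product of two positive definite matrices, or is triangular with positive diagonal. Its eigenvalues are therefore positive, and so at least $1-\epsilon$. Thus
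\[
\|D-\Id\|_F^2=\tr D^TD-2\tr D+d\le5d\epsilon .
\]
So the maps $G_N$ are locally bounded and equicontinuous. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $G_N\to G$ locally uniformly, with $G$ continuous and $G(w)^TG(w)=w$. Along it, \eqref{clt} and \eqref{lin} give $G_N(W_N)\hat h\overset{d}{\to}G(W)W^{-1}S$. Given $W$, this limit is centered normal with covariance $G(W)W^{-1}G(W)^T=\Id$. This proves \eqref{normal}.
\end{proof}

\begin{remark}
Step 4 fills a gap. SMRH conclude by asserting that $W^{1/2}A_N^TV_N^{-1/2}\to\Id$ for symmetric roots, which does not follow from $W_N\to W$. If $A_N=\mathrm{diag}(N,N^2)$ and $W_N=W$ is not diagonal, the $(1,2)$ entry of $V_N^{1/2}A_N^{-1}$ is $O(1/N)$, while that of $W^{1/2}$ is nonzero.
\end{remark}

\section{Proofs of the remaining results in Section 3}

\begin{proof}[Proof of Theorem \ref{weak}]
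Condition \eqref{b} implies $\alpha_N\to0$. Beyond these two facts and Condition 1(i), the construction of $\hat\gamma$ and the proof of \eqref{normal} used only \eqref{delta}, which was deduced from Condition 1(ii). For Poisson counts, put $a_t=u^TA_N^{-1}g_t$, so that $|a_t|\le C\alpha_N$ and $v_t=\mu_ta_t^2$. The exponential is $1$-Lipschitz on the left half-plane, so
\[
\delta_t=\big|e^{\mu_t(e^{ia_t}-1-ia_t)}-e^{-\mu_ta_t^2/2}\big|\le\mu_t|a_t|^3\le C\alpha_Nv_t ,
\]
and \eqref{delta} follows again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{empty}]
There is a unit vector $z$ with $|z^Tg_t|\le C\rho_t$. In model \eqref{ar}, take the $\theta_1$ direction and use the Cauchy estimate of Step 1. In the intercept variant, apply that estimate to $y_t-\kappa$, with $\kappa$ as in \eqref{kappa}, and take a direction in the $\theta$ coordinates orthogonal to $\nabla\kappa(\gamma_0)$. Such a direction exists because $q\ge2$. Condition 2(iv) now gives
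\[
\alpha_N^{-2}\le z^TA_N^2z=\sum(z^Tg_t)^2\,\e\mu_t\le C\sum\rho_t\,\e\mu_t=O(\alpha_N^{-1}).
\]
So $\alpha_N$ is bounded away from zero. But Condition 2(i) forces $\alpha_N\to0$, as shown after \eqref{small}.
\end{proof}

\begin{condition}
The maximizers in \eqref{online} exist. With $\psi_t=\nabla\varphi_t$, there are constants $c,C>0$ such that $c\le\Lambda_t\le C$, $|\psi_t|\le C$, and $|\varphi_t(\vartheta)|\le C$ for $\|\vartheta\|_1<1$. For all large $k$ and all unit vectors $z\in\mathbb R^{q-1}$,
\begin{equation}\label{spread}
\frac1{k^2}\sum_{\tau_0<t<s\le k}\{z^T(\psi_t-\psi_s)\}^2\ge c .
\end{equation}
\end{condition}

SMRH impose the bounds on $\Lambda_t$ at the start of their proof. We follow them in eliminating the intercept and in writing a variance as a sum over pairs.

\begin{proof}[Proof of Theorem \ref{iter}]
Each term of \eqref{online} is an affine function minus a nonnegative multiple of the exponential of an affine function, so it is concave.

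Let $\bar\psi_k$ and $m_k(\vartheta)$ be the means of $\psi_{\tau_0+1},\dots,\psi_k$ with weights $I_t$ and $w_t=\Lambda_te^{\varphi_t(\vartheta)}\asymp1$, respectively. Let $\vartheta_k$ consist of the first $q-1$ coordinates of $\hat\theta^{(k)}$. Dividing the score equation for $\vartheta$ by that for $\theta_q$ gives $m_k(\vartheta_k)=\bar\psi_k$. Adding one point moves a weighted mean of the $\psi_t$ by at most $2C$ times that point's share of the total weight. Hence
\[
m_k(\vartheta_k)-m_k(\vartheta_{k-1})=(\bar\psi_k-\bar\psi_{k-1})-(m_k-m_{k-1})(\vartheta_{k-1})=O\Big(\frac{I_k}{\sum_{t=\tau_0+1}^kI_t}+\frac1k\Big).
\]
The Jacobian of $m_k$ is the weighted covariance $\sum_{t<s}w_tw_s(\psi_t-\psi_s)(\psi_t-\psi_s)^T/(\sum_tw_t)^2$, with indices in $(\tau_0,k]$. By \eqref{spread}, it is at least $c'\Id$ for some $c'>0$. Integrating along the segment from $\vartheta_{k-1}$ to $\vartheta_k$ shows that the left side above has norm at least $c'|\vartheta_k-\vartheta_{k-1}|$.
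\end{proof}

\begin{remark}
It is not enough to assume \eqref{spread} for coordinate vectors. Take $q=3$, $c_0=1$, $\Lambda_t=I_{t-1}$ and $\varphi_t(\vartheta)=\psi_t^T\vartheta$. Let $\psi_t=(1,1)^T$ on odd days, $(1,0)^T$ on days $2,4,8,\dots$, and $(0,0)^T$ on all other days. Let $I_t=11$ on days $4,16,64,\dots$ and $I_t=10$ otherwise. The coordinatewise bounds hold. The maximizer fits the total count of each of the three groups exactly. So $\hat\theta_3=0$, $e^{\hat\theta_1+\hat\theta_2}\in[10/11,1]$, and $e^{\hat\theta_1}$ is the average of $I_t/10$ over the second group; in particular $\|\hat\theta\|_1<1$. When $k$ is a power of $2$, $\hat\theta_1$ moves by an amount of order $1/\log k$, whereas the asserted bound is $O(1/k)$. This example concerns the stated inequalities. We do not claim that these $\varphi_t$ arise from a run of the algorithm of SMRH.
\end{remark}

\end{document}
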